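\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\rank}{\mathrm{Rank}}
\newcommand{\leak}{\mathrm{Leak}}
\newcommand{\premise}{(\texttt{A})}

\title{How Does Adversarial Training Suppress Feature Leakage?\\
\large A tight law for $\ell_2$ attacks and bias-free ReLU networks of any depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Input gradients of standard networks \emph{leak}: they highlight the places where a discriminative object could occur as well as the place where it does. Shah, Jain and Netrapalli~\cite{shah} observed that adversarial training suppresses this effect and asked how. We answer the question for $\ell_2$ attacks of radius $\eps$ and fully connected ReLU networks of any depth, in three steps.
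\begin{enumerate}[leftmargin=*]
\item For any data distribution with finite second moments, adversarial training with fixed weight decay confines all input gradients to the second-moment ellipsoid of the standardized data, dilated by $O(1/\eps)$. This holds at every stationary point, and asymptotically along every gradient flow trajectory.
\item Suppose that a unit-norm object from one of two separated classes occupies one of $d$ blocks of a blank image, and that the network is bias-free. At every stationary point, on every confidently classified instance, the gradient ranks the object's block among the top $O(1/\eps^2)$, however large $d$ is. For small weight decay, width $\Omega(d)$ and budgets below a limit set by the separation, global minimizers classify most instances confidently. In that regime the order $\min\{d,1/\eps^2\}$ is attained by an accurate stationary point, for every such dataset and depth.
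\item For the same data, widths and budgets, the relative leakage of every bias-free robust max-margin network vanishes as $\eps\sqrt d\to\infty$. This scale is sharp for one infinitely wide hidden layer and linearly separable objects: every max-margin network then leaks when $\eps\sqrt d$ is small.
\end{enumerate}
\end{abstract}

\section{Introduction}

A saliency map explains a prediction by displaying the gradient of the logit with respect to the input~\cite{simonyan}. Reading such a map relies on what Shah, Jain and Netrapalli~\cite{shah} call assumption \premise: the larger the gradient on a part of the input, the more that part matters for the prediction. Their experiments show that standard networks can violate \premise{} badly, whereas adversarially trained networks~\cite{madry} largely satisfy it.

\textbf{Feature leakage}.
To isolate a cause, they introduced \texttt{BlockMNIST}, in which a digit is placed in a random block of an image. Gradients of standard networks light up the block without the digit, because other images have a digit there. They named this \emph{feature leakage}. They proved that it occurs for some max-margin network with one hidden layer, on data built from a single feature vector. In their experiments $\ell_2$ adversarial training removes it. Their theory for robust networks rests on a conjectured formula for the solution in a scalar special case with $\ell_\infty$ attacks, and they leave the following question open.
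\begin{center}
\fbox{\parbox{0.9\linewidth}{\emph{By what mechanism does adversarial training make input gradients point to the discriminative feature of the given instance, and how strong must the attack be?}}}
\end{center}
Robustness alone is not an answer. It constrains the values of a classifier on a ball, and is compatible with any gradient at the center. One has to use the fact that the network was \emph{trained}, and the solutions of deep adversarial training are not known in closed form.

\textbf{A bound on all input gradients}.
Our argument needs no description of the solution. Suppose that we make the first layer less sensitive to a unit direction $v$. Under standard training, the loss on an instance $x$ can increase in proportion to $|\ip vx|$. Under $\ell_2$ adversarial training it increases by at most order $\ip vx^2/\eps$, because the adversary could already have erased a small component of $x$. Weight decay therefore suppresses directions that overlap only slightly with each instance. The result is a bound on the weights, so it controls the gradient at \emph{every} input, including clean and unseen ones (Theorem~\ref{thm:cap}).

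\textbf{A tight law for feature leakage}.
A direction spread evenly over $d$ blocks has overlap at most $1/\sqrt d$ with a unit-norm object in one block. These are the directions responsible for leakage. For bias-free networks with fixed weight decay and blank backgrounds, we deduce that at most $O(1/\eps^2)$ blocks can match or outrank the signal block on a confidently classified instance. We also show that this is tight, and that wide global minimizers with small weight decay classify most instances confidently (Theorem~\ref{thm:law}). The objects are arbitrary, provided the classes are separated. It follows that these networks have a nearly perfect block-level \texttt{DiffROAR} score at intermediate levels, where a global minimizer of standard training scores zero (Corollary~\ref{cor:roar}).

\textbf{Robust max-margin networks}.
The same mechanism works in the max-margin formulation used in~\cite{shah}. For sufficiently wide bias-free networks of any depth, leakage vanishes as $\eps\sqrt d\to\infty$ (Theorem~\ref{thm:deep}). With one infinitely wide hidden layer and linearly separable objects, $\eps\asymp1/\sqrt d$ is the threshold for every maximizer (Theorem~\ref{thm:shallow}).

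\textbf{Paper organization}: Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setting} fixes the setting. Section~\ref{sec:cap} bounds input gradients on general data. Sections~\ref{sec:law} and~\ref{sec:margin} treat leakage under weight decay and at maximum margin. Section~\ref{sec:conc} discusses limitations. The appendices contain all proofs and an extension to hidden units with biases.

\section{Related work}\label{sec:related}

\textbf{Gradients of robust models}.
Tsipras et al.~\cite{tsipras} observed that robust models have perceptually aligned gradients. Etmann et al.~\cite{etmann} used Euler's identity to relate the alignment of a homogeneous network to its linearized robustness. We use the same identity, and supply the missing proof that training bounds the gradient. Chalasani et al.~\cite{chalasani} analyze attributions of one-layer models. Srinivas et al.~\cite{srinivas} show that alignment with a manifold is equivalent to off-manifold robustness. For trained nonlinear networks, they support that property empirically. Lunk et al.~\cite{lunk} prove that two-layer minimizers of a total-variation variant of adversarial training converge, as the budget vanishes, to a Bayes classifier minimizing a combination of gradient and Barron norms. This accounts for sparsity, but does not say where the gradient is large. They leave deep networks and the original adversarial objective open. Yang et al.~\cite{yang} report experiments in which robustness does not suffice to suppress leakage.

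\textbf{Features learned by standard and adversarial training}.
On nearly orthogonal clusters, standard training of two-layer networks finds non-robust solutions~\cite{frei} whose neurons average the features~\cite{li}. Theorem~\ref{thm:shallow}(ii) is in this spirit. Allen-Zhu and Li~\cite{allenzhu} show that adversarial training purifies the neurons of a two-layer network in a sparse coding model. Our argument does not require neurons to specialize. Roth et al.~\cite{roth} interpret adversarial training as regularizing a data-dependent operator norm. Lyu and Zhu~\cite{lyu} relate adversarial training of homogeneous networks to robust margin maximization.

\textbf{Stationarity identities}.
Boix-Adser\`a et al.~\cite{fact} express the Gram matrix of a layer, at a critical point with weight decay, through the layer's inputs and loss gradients. The smooth case of our key inequality is their identity combined with the optimality of the attack (Section~\ref{sec:cap}). We also use the rescaling symmetry of ReLU layers, as in~\cite{du}. We know of no earlier result that bounds the leakage of adversarially trained deep networks.

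\section{Setting}\label{sec:setting}

\textbf{Networks}.
Let $\phi(t)=\max\{0,t\}$. A network of depth $L\ge2$ with a fixed output scale $\alpha>0$ is
\[
f_\theta(x)=\alpha\big(W_L\,\phi(\cdots\phi(W_1x+b_1)\cdots)+b_L\big)\in\R .
\]
It is \emph{bias-free} if the $b_l$ are absent. Its input gradient $g(x)$ is computed by backpropagation, with any fixed convention $\phi'(0)\in[0,1]$. Unmarked norms are Euclidean. Put
\[
B(\theta)=\alpha\prod_{l=2}^L\norm{W_l}_F,\qquad \Lambda(\theta)=B(\theta)\norm{W_1}_\op .
\]
Then $f_\theta$ is $\Lambda(\theta)$-Lipschitz, and
\begin{equation}\label{eq:grad}
|\ip{g(x)}{v}|\le B(\theta)\norm{W_1v}\qquad\text{for all }x,v .
\end{equation}
Bias-free networks also satisfy Euler's identity $\ip{g(x)}x=f_\theta(x)$.

\textbf{Adversarial training}.
Let $\D$ be a population or empirical distribution of pairs $(x,y)$ with $y\in\{\pm1\}$. With $\ell(m)=\log(1+e^{-m})$, define
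\[
M_\theta(x,y)=\min_{\norm\delta\le\eps}yf_\theta(x+\delta),\qquad
\cL(\theta)=\E_\D\,\ell(M_\theta(x,y)),\qquad
J(\theta)=\cL(\theta)+\tfrac\lambda2\norm\theta^2 .
\]
Standard training is the case $\eps=0$. If $\E\norm x<\infty$, then $J$ is locally Lipschitz, and we write $\partial J$ for its Clarke subdifferential~\cite{clarke}. A point is \emph{stationary} if $0\in\partial J(\theta)$. Every local minimizer is stationary. A \emph{gradient flow} is a locally absolutely continuous curve with $\dot\theta(t)\in-\partial J(\theta(t))$ for almost every $t\ge0$.

\textbf{Block data}.
Let $Q$ be any distribution of labeled unit vectors $(z,y)\in\R^{\tilde d}\times\{\pm1\}$ in which both labels occur. To sample from $\D_d$, draw $(z,y)\sim Q$ and an independent uniform $j\in[d]$. The input $x\in\R^{\tilde dd}$ has $z$ in its \emph{signal block} $j^*(x)=j$ and zeros elsewhere. An \emph{instance} is a point of the support of $\D_d$.

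Since $\E\,xx^\top\preceq I/d$, we always take $\alpha=\sqrt d$ for block data. For a bias-free network, this amounts to standardizing the input scale.

We call $Q$ \emph{separated} if
\[
\mu:=\max\{|\ip z{z'}| : (z,1),(z',-1)\in\operatorname{supp}Q\}<1,
\qquad\text{and we put}\quad \eps_*=\sqrt{(1-\mu)/2}.
\]
For nonnegative images, this just says that the two class supports are disjoint. In that case no classifier is robust on all instances at budget $\eps_*$.

\textbf{Measuring leakage}.
Write $g_i(x)$ for block $i$ of $g(x)$, and $j^*=j^*(x)$. We use
\[
\rank(x)=\#\{i:\norm{g_i(x)}\ge\norm{g_{j^*}(x)}\},\qquad
\leak(x)=\frac1d\sum_{i=1}^d\frac{\norm{g_i(x)}}{\norm{g_{j^*}(x)}} .
\]
A nonzero gradient supported on the signal block has $\rank=1$ and $\leak=1/d$. One that is the same on all blocks has $\rank=d$ and $\leak=1$. In general, $\rank\le d\cdot\leak$.

\section{Adversarial training bounds every input gradient}\label{sec:cap}

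The mechanism is a fact about Euclidean balls.

\begin{lemma}\label{lem:shrink}
Let $f$ be $\Lambda$-Lipschitz, $\eps>0$, $\norm v=1$, $t\in(0,1]$ and $A_t=I-tvv^\top$. For every $(x,y)$,
\[
\min_{\norm\delta\le\eps}yf(A_t(x+\delta))\;\ge\;\min_{\norm\delta\le\eps}yf(x+\delta)-\frac{t}{2(2-t)}\cdot\frac{\Lambda\ip vx^2}{\eps}.
\]
\end{lemma}

Replacing $W_1$ by $W_1A_t$ composes the network with $A_t$. For small $t$, this saves about $t\lambda\norm{W_1v}^2$ in weight decay, and costs at most about $t\Lambda\,\E\ip vx^2/(4\eps)$ in loss. Comparing the two leads to our first theorem.

\begin{theorem}\label{thm:cap}
Let $\D$ have second-moment matrix $\Sigma=\E\,xx^\top$, with $\alpha^2\norm\Sigma_\op\le1$. Let $\eps,\lambda>0$ and
\[
K=\frac1{4\lambda^L\eps}.
\]
Consider networks of depth $L$ and any widths, with or without biases.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item At every stationary point, $\Lambda(\theta)\le K$, and $g(x)g(x)^\top\preceq K^2\alpha^2\Sigma$ for every input $x$.
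\item Along every gradient flow, $\limsup_{t\to\infty}\Lambda(\theta(t))\le K$, and
\[
\limsup_{t\to\infty}\ \sup_x\ip{g(x)}v^2\le K^2\alpha^2\,v^\top\Sigma v\qquad\text{for every }v.
\]
\item If the flow starts with $\norm{\theta}^2\le1/\lambda$ and $\norm{W_1}_\op\le\lambda^{-(L+1)/2}/(4\alpha\eps)$, then $\Lambda(\theta(t))\le K$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

The constant $K$ does not depend on the dimension, the widths or the sample size. For a bias-free stationary point, Euler's identity gives
\begin{equation}\label{eq:cos}
|\cos\angle(g(x),x)|\ \ge\ 4\lambda^L\eps\,\frac{|f_\theta(x)|}{\norm x}\qquad\text{whenever }f_\theta(x)\neq0 .
\end{equation}
Thus the gradient correlates with the image wherever the network is confident.

\textbf{The smooth case}.
The following calculation is only for intuition. Let $G$ be minus the input gradient of the loss at the attacked point, and suppose that $G\ne0$. Optimality of the attack gives $\delta=-\eps G/\norm G$. The identity of~\cite{fact} reads $\lambda W_1^\top W_1=\E[G(x+\delta)^\top]$. With $s=\ip vG/\norm G$,
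\[
\lambda\norm{W_1v}^2=\E\big[\norm G\,(s\ip vx-\eps s^2)\big]\le\frac{\E\big[\norm G\ip vx^2\big]}{4\eps}.
\]
The term $-\eps s^2$ is the one that standard training lacks. Lemma~\ref{lem:shrink} captures it without differentiability or uniqueness of the attack.

\section{A tight law for feature leakage}\label{sec:law}

A gradient bound is useful only if accurate networks can satisfy it. For objects in $d$ blocks, devoting separate neurons to each block gives a sum $\sum_n|a_n|\norm{r_n}$ of order $d$, where $a_n$ and $r_n$ are the outer and inner weights. This is too large for weight decay at our scale. The next lemma shows that order $\sqrt d$ suffices, at every budget below $\eps_*$.

\begin{lemma}\label{lem:build}
Let $Q$ be separated and $0<\eps_0<\eps_*$. There is $R=R(Q,\eps_0)$ such that, for every $d$, some function $F(x)=\sum_na_n\phi(\ip{r_n}x)$ with at most $Rd$ neurons satisfies
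\[
\sum_n|a_n|\norm{r_n}\le R\sqrt d,\qquad yF(x+\delta)\ge1\quad\text{for all instances $(x,y)$ and all }\norm\delta\le\eps_0 .
\]
\end{lemma}

Call an architecture \emph{wide} if its first hidden layer has at least $Rd$ units and any other hidden layers have at least two. Given $\tau\in(0,1)$, call $\theta$ \emph{accurate} if $\Pr[M_\theta(x,y)\ge1]\ge1-\tau$.

\begin{theorem}\label{thm:law}
Let $Q$ be separated, $0<\eps_0<\eps_*$, $L\ge2$ and $\tau\in(0,1)$. There is $\lambda_0>0$ such that the following holds for all $d$, all $\lambda\in(0,\lambda_0]$, all $\eps\in[0,\eps_0]$ and all wide bias-free architectures of depth $L$ trained on $\D_d$.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $\eps>0$, then at every stationary point, every instance with $|f_\theta(x)|\ge1$ satisfies
\[
\rank(x)\le K^2=\frac1{16\lambda^{2L}\eps^2},\qquad \leak(x)\le\frac K{\sqrt d}.
\]
\item Every global minimizer of $J$ is accurate.
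\item Some accurate stationary point has $\rank(x)\ge\min\{d,\eps_0^2/(4\eps^2)\}$ on every instance. If $\eps\le\eps_0/\sqrt{2d}$, its input gradient is the same on all $d$ blocks. If $\eps=0$, it is moreover a global minimizer.
\end{enumerate}
Part (i) needs no assumption on separation, widths or the sizes of $\lambda$ and $\eps$.
\end{theorem}

For fixed $Q,\eps_0,L,\tau$ and $\lambda$, the worst rank of the signal block, over accurate stationary points and confidently classified instances, is therefore
\[
\Theta\big(\min\{d,\ \eps^{-2}\}\big).
\]
The lower bound explains the exponent. Giving $s$ blocks the same first-layer weights saves weight decay, but lets the adversary add up its perturbations across them. This multiplies the effective budget by $\sqrt s$, which remains affordable until $s$ is of order $\eps^{-2}$.

\textbf{Consequences for \texttt{DiffROAR}}.
Order the blocks by $\norm{g_i(x)}$, breaking ties by index. Keep either the first $k$ or the last $k$ blocks, and set the others to zero. The block-level version of the \texttt{DiffROAR} score of~\cite{shah} is the best accuracy attainable by the architecture on the first masked dataset, minus the best on the second. With balanced labels it is at most $1/2$.

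\begin{corollary}\label{cor:roar}
In Theorem~\ref{thm:law}, let the labels be balanced. If $\eps>0$, every accurate stationary point, and in particular every global minimizer, has score at least $1/2-2\tau$ at all levels $K^2\le k\le d-K^2$. If $\eps=0$, some global minimizer has score $0$ at all levels.
\end{corollary}

\section{Feature leakage in robust max-margin networks}\label{sec:margin}

The constant $K$ grows as $\lambda\to0$. We now study margin maximization directly, where there is no weight-decay parameter. The \emph{robust margin} of $f$ is the minimum of $yf(x+\delta)$ over all instances and all $\norm\delta\le\eps$.

\textbf{Deep networks}.
Let $\gamma$ be the largest robust margin of a bias-free network with a given architecture and $\norm{W_l}_F\le1$ for all $l$.

\begin{theorem}\label{thm:deep}
Let $Q$ be separated, $0<\eps_0<\eps_*$ and $0\le\eps\le\eps_0$. Let the architecture be wide, of any depth $L$. Then $\gamma\ge2^{-L/2}/R$. If $\eps>0$, every maximizer satisfies, on every instance,
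\[
\frac{\rank(x)}d\le\leak(x)\le\big(4\gamma^3\eps\sqrt d\big)^{-1/2}.
\]
If $\eps=0$, some maximizer has $\leak(x)=1$ on every instance.
\end{theorem}

\textbf{One infinitely wide hidden layer}.
Let $\nu$ be a signed measure on the unit sphere of $\R^{\tilde dd}$ with total variation at most $1$, and put
\[
f_\nu(x)=\sqrt d\int\phi(\ip rx)\,d\nu(r),\qquad g(x)=\sqrt d\int\phi'(\ip rx)\,r\,d\nu(r).
\]
Up to scale, this is the model of~\cite{chizat,shah} without biases. Let $\gamma$ now be the largest robust margin in this class. Maximizers exist by weak$^*$ compactness. Averaging one over all permutations of the blocks gives a permutation-invariant maximizer.

\begin{theorem}\label{thm:shallow}
\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Let $Q$ be separated and $0<\eps\le\eps_0<\eps_*$. Then $\gamma\ge1/R$, and every maximizer satisfies, on every instance,
\[
\rank(x)\le\frac1{16\gamma^4\eps^2},\qquad\leak(x)\le\frac1{4\gamma^2\eps\sqrt d}.
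\]
If $\eps\sqrt{d-1}>1/(4\gamma^2)$, permutation-invariant maximizers have $\rank(x)=1$ on every instance.
\item Suppose that some unit vector $w$ satisfies $y\ip wz\ge\beta>0$ on the support of $Q$. If $0\le\eps\le\beta/(2\sqrt d)$, then every maximizer has $\E\,\leak(x)\ge\beta^3/72$.
\end{enumerate}
\end{theorem}

When both hypotheses on $Q$ hold, the leakage of every maximizer passes from order one to zero at the scale $\eps\asymp1/\sqrt d$.

\section{Discussion and conclusion}\label{sec:conc}

Standard training can save weight norm by sharing first-layer weights across positions, and shared weights produce leaked gradients. An $\ell_2$ adversary makes weights shared across many positions nearly useless, so norm minimization removes them. This accounts for the suppression of leakage at any depth and for arbitrary separated objects. It also gives a bound that improves with the budget, in line with the trend observed in~\cite{shah}.

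The results have several limits.
\begin{itemize}[leftmargin=*]
\item Lemma~\ref{lem:shrink} uses Euclidean geometry and an unconstrained first layer. We do not treat convolutions or $\ell_\infty$ attacks, and we do not settle the $\ell_\infty$ conjecture of~\cite{shah}.
\item The rank bounds assume blank backgrounds and no biases. With biases the upper bound on the gradient survives, but Euler's identity does not. Appendix~\ref{app:bias} gives a weaker substitute.
\item The constants are independent of $d$ but can be large. They give no numerical guarantee for the two-block \texttt{BlockMNIST} dataset.
\item We bound the gradients along every gradient flow, but do not prove that the flow becomes accurate. For $\eps>0$, the lower bound in Theorem~\ref{thm:law} concerns stationary points, and global minimizers may leak less.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{shah} H.~Shah, P.~Jain, P.~Netrapalli. Do input gradients highlight discriminative features? NeurIPS, 2021. arXiv:2102.12781.
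\bibitem{simonyan} K.~Simonyan, A.~Vedaldi, A.~Zisserman. Deep inside convolutional networks: visualising image classification models and saliency maps. arXiv:1312.6034, 2013.
\bibitem{madry} A.~Madry, A.~Makelov, L.~Schmidt, D.~Tsipras, A.~Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.
\bibitem{tsipras} D.~Tsipras, S.~Santurkar, L.~Engstrom, A.~Turner, A.~Madry. Robustness may be at odds with accuracy. ICLR, 2019.
\bibitem{etmann} C.~Etmann, S.~Lunz, P.~Maass, C.-B.~Sch\"onlieb. On the connection between adversarial robustness and saliency map interpretability. ICML, 2019.
\bibitem{chalasani} P.~Chalasani, J.~Chen, A.~Roy Chowdhury, S.~Jha, X.~Wu. Concise explanations of neural networks using adversarial training. ICML, 2020.
\bibitem{srinivas} S.~Srinivas, S.~Bordt, H.~Lakkaraju. Which models have perceptually-aligned gradients? An explanation via off-manifold robustness. NeurIPS, 2023.
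\bibitem{lunk} Y.~Lunk, A.~Y.~Krasnopolsky, D.~Garreau, L.~Bungert. Explaining the saliency map sparsity of adversarially-trained neural networks. arXiv:2610.10666, 2026.
\bibitem{yang} P.~Yang et al. Regulating model reliance on non-robust features by smoothing input marginal density. arXiv:2407.04370, 2024.
\bibitem{frei} S.~Frei, G.~Vardi, P.~Bartlett, N.~Srebro. The double-edged sword of implicit bias: generalization vs.\ robustness in ReLU networks. NeurIPS, 2023.
\bibitem{li} B.~Li, Z.~Pan, K.~Lyu, J.~Li. Feature averaging: an implicit bias of gradient descent leading to non-robustness in neural networks. arXiv:2410.10322, 2024.
\bibitem{allenzhu} Z.~Allen-Zhu, Y.~Li. Feature purification: how adversarial training performs robust deep learning. arXiv:2005.10190, 2020.
\bibitem{roth} K.~Roth, Y.~Kilcher, T.~Hofmann. Adversarial training is a form of data-dependent operator norm regularization. NeurIPS, 2020.
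\bibitem{lyu} B.~Lyu, Z.~Zhu. Implicit bias of adversarial training for deep neural networks. ICLR, 2022.
\bibitem{fact} E.~Boix-Adser\`a, N.~Mallinar, J.~B.~Simon, M.~Belkin. The Features at Convergence Theorem: a first-principles alternative to the Neural Feature Ansatz for how networks learn representations. arXiv:2507.05644, 2025.
\bibitem{du} S.~Du, W.~Hu, J.~Lee. Algorithmic regularization in learning deep homogeneous models: layers are automatically balanced. NeurIPS, 2018.
\bibitem{clarke} F.~H.~Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{chizat} L.~Chizat, F.~Bach. Implicit bias of gradient descent for wide two-layer neural networks trained with the logistic loss. COLT, 2020.
\bibitem{barron} A.~R.~Barron. Universal approximation bounds for superpositions of a sigmoidal function. IEEE Trans.\ Inform.\ Theory, 1993.
\bibitem{lt} M.~Ledoux, M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
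\bibitem{palais} R.~Palais. The principle of symmetric criticality. Comm.\ Math.\ Phys., 1979.
\end{thebibliography}

\appendix

\section{Proof of Theorem~\ref{thm:cap}}

\begin{proof}[Proof of Lemma~\ref{lem:shrink}]
Put $a=\ip vx$ and $s=\ip v\delta$. The vectors $A_t(x+\delta)-x$ and $\delta$ have the same component orthogonal to $v$. Their components along $v$ are $(1-t)s-ta$ and $s$. Maximizing a concave quadratic in $s$ gives
\[
((1-t)s-ta)^2-s^2=-t(2-t)s^2-2t(1-t)as+t^2a^2\le\frac{ta^2}{2-t}.
\]
Hence
\[
\norm{A_t(x+\delta)-x}\le\Big(\eps^2+\frac{ta^2}{2-t}\Big)^{1/2}\le\eps+\frac{ta^2}{2(2-t)\eps}.
\]
So $A_t(x+\delta)$ is within $ta^2/(2(2-t)\eps)$ of the $\eps$-ball around $x$. The Lipschitz bound finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cap}]
\textbf{Two inequalities for subgradients}.
For a unit vector $v$, let $X_v(\theta)$ be the direction in parameter space whose $W_1$ component is $W_1vv^\top$ and whose other components vanish. Let $Y_l(\theta)$ agree with $\theta$ on $W_l,b_l,b_{l+1},\dots,b_L$ and vanish elsewhere. We claim that every $\xi\in\partial\cL(\theta)$ satisfies
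\begin{equation}\label{eq:sub}
-\ip\xi{X_v(\theta)}\le\frac{\Lambda(\theta)\,v^\top\Sigma v}{4\eps},\qquad -\ip\xi{Y_l(\theta)}\le1 .
\end{equation}
The network with parameters $\theta-tX_v$ is $f_\theta\circ A_t$. Since $\ell$ is decreasing and $1$-Lipschitz, Lemma~\ref{lem:shrink} gives
\[
\cL(\theta-tX_v)\le\cL(\theta)+\frac{t\,\Lambda(\theta)\,v^\top\Sigma v}{2(2-t)\eps}.
\]
The network with parameters $\theta+tY_l$ is $(1+t)f_\theta$ for $t>0$. By convexity, $\ell((1+t)m)\ge\ell(m)+tm\ell'(m)\ge\ell(m)-t$. Thus $\cL(\theta+tY_l)\ge\cL(\theta)-t$.

Letting $t\downarrow0$ proves \eqref{eq:sub} for $\xi=\nabla\cL(\theta)$ wherever $\cL$ is differentiable. The set $\partial\cL(\theta)$ is the convex hull of limits of gradients at points tending to $\theta$~\cite[Theorem 2.5.1]{clarke}. Both inequalities are linear in $\xi$ and continuous in $\theta$, so the claim follows.

\textbf{Differential inequalities}.
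Along a flow, $\dot\theta=-\xi-\lambda\theta$ with $\xi\in\partial\cL(\theta)$. Put $N_l=\norm{Y_l(\theta)}^2\ge\norm{W_l}_F^2$. By \eqref{eq:sub}, at almost every time and simultaneously for all unit $v$,
\begin{equation}\label{eq:ode}
\dot N_l\le2-2\lambda N_l,\qquad
\frac d{dt}\norm{W_1v}^2\le\frac{\Lambda\,v^\top\Sigma v}{2\eps}-2\lambda\norm{W_1v}^2 .
\end{equation}
The function $\omega=\norm{W_1}_\op$ is locally absolutely continuous. Consider a time at which $\omega$ and $\theta$ are differentiable and \eqref{eq:ode} holds. Let $v$ be a top right singular vector of $W_1$ at that time. The nonnegative function $\omega^2-\norm{W_1v}^2$ vanishes there, so its derivative is zero. If $\omega>0$, then $\Lambda=B\omega$ and $v^\top\Sigma v\le\alpha^{-2}$ give
\begin{equation}\label{eq:omega}
\dot\omega\le\frac{B}{4\eps\alpha^2}-\lambda\omega .
\end{equation}
If $\omega=0$, then $\dot\omega=0$ and \eqref{eq:omega} also holds.

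\textbf{Conclusion}.
Let $\bar B=\alpha\lambda^{-(L-1)/2}$, so that $\bar B^2/(4\eps\lambda)=K\alpha^2$. Apply Gr\"onwall's inequality three times. First, $\limsup N_l\le1/\lambda$, and so $\limsup B\le\bar B$. Next, \eqref{eq:omega} gives $\limsup\omega\le K/\bar B$, and so $\limsup\Lambda\le K$. Finally, \eqref{eq:ode} gives
\[
\limsup\norm{W_1v}^2\le \frac{K\,v^\top\Sigma v}{4\eps\lambda}.
\]
Together with \eqref{eq:grad}, this proves (ii). A stationary point is a constant flow, so (i) follows. In (iii), the bounds $N_l\le1/\lambda$ and $\omega\le K/\bar B$ hold initially. They are preserved by \eqref{eq:ode} and \eqref{eq:omega}.
\end{proof}

\section{Proof of Lemma~\ref{lem:build}}\label{app:build}

We prove a statement that does not refer to blocks.

\begin{lemma}\label{lem:bessel}
Fix $\kappa\ge1$, $\mu\in[0,1)$ and $0<\eps_1<\sqrt{(1-\mu)/2}$. There is a constant $C$ with the following property. Let $x_1,\dots,x_N$ be unit vectors with labels $y_p\in\{\pm1\}$ such that
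\[
\sum_p\ip{x_p}u^2\le\kappa\norm u^2\ \text{ for all }u,\qquad |\ip{x_p}{x_q}|\le\mu\ \text{ whenever }y_p\ne y_q .
\]
Then some $F(x)=\sum_na_n\phi(\ip{r_n}x)$ with at most $CN$ neurons and $\sum_n|a_n|\norm{r_n}\le C\sqrt N$ satisfies $y_pF(x)\ge1$ whenever $\norm{x-x_p}\le\eps_1$.
\end{lemma}

To deduce Lemma~\ref{lem:build}, choose $\eps_1\in(\eps_0,\eps_*)$ and an $(\eps_1-\eps_0)$-net inside each class support of $Q$. Suppose the two nets have $n_0$ points in total. Place each point in each block. Lemma~\ref{lem:bessel} applies with $N=n_0d$ and $\kappa=n_0$. Every $\eps_0$-perturbation of an instance lies within $\eps_1$ of one of these vectors with the same label.

\begin{proof}[Proof of Lemma~\ref{lem:bessel}]
By orthogonal projection, we may work in the span of the $x_p$, which has dimension at most $N$. All choices below depend only on $\kappa,\mu,\eps_1$. Let $\norm{x-x_p}\le\eps_1$, and put $u=x/\norm x$ and $s_q=\ip{x_q}u$.

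\textbf{Step 1: an additive classifier}.
Put $\vartheta=\arcsin\eps_1$ and $\vartheta_*=\arccos\mu$, so that $2\vartheta<\vartheta_*\le\pi/2$. The angle between $u$ and $x_p$ is at most $\vartheta$. If $y_q\ne y_p$, the angles between $u$ and $\pm x_q$ are at least $\vartheta_*-\vartheta$. Thus
\[
s_p\ge c_+:=\cos\vartheta,\qquad |s_q|\le c_-:=\cos(\vartheta_*-\vartheta)\quad\text{if }y_q\ne y_p,
\]
where $0<c_-<c_+$. Choose a smooth, even, $2\pi$-periodic function $\sigma\ge0$ that vanishes on $[-c_-,c_-]$ and is at least $1$ on $[c_+,1]$. Then
\begin{equation}\label{eq:add}
y_p\sum_qy_q\sigma(s_q)\ge1 .
\end{equation}

\textbf{Step 2: one random ridge function for each class}.
Let $n_q$ be independent Poisson variables of mean $t>0$. For $y=\pm1$, set
\[
\zeta_y=\sum_{q:\,y_q=y}(n_q-t)x_q .
\]
Then $\E\norm{\zeta_y}^2\le tN$ and $\E\ip{\zeta_y}u^2\le t\kappa$. For every integer $k$,
\[
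\E e^{ik\ip{\zeta_y}u}=e^{tZ_k},\qquad Z_k=\sum_{q:\,y_q=y}\big(e^{iks_q}-1-iks_q\big).
\]
Here $\operatorname{Re}Z_k\le0$ and $|Z_k|\le\kappa k^2/2$.

Write $\sigma(s)=\sum_k\hat\sigma_ke^{iks}$. Since $\sigma(0)=\sigma'(0)=0$, we have $\sum_k\hat\sigma_k=0$ and $\sum_k\hat\sigma_kZ_k=\sum_{q:\,y_q=y}\sigma(s_q)$. The inequality $|e^z-1-z|\le|z|^2/2$, valid for $\operatorname{Re}z\le0$, now gives
\begin{equation}\label{eq:poisson}
\Big|\frac1t\E\,\sigma(\ip{\zeta_y}u)-\sum_{q:\,y_q=y}\sigma(s_q)\Big|\le\frac{t\kappa^2}8\sum_k|\hat\sigma_k|k^4 .
\end{equation}
The series converges because $\sigma$ is smooth. Fix $t$ so that the right side is at most $1/8$.

\textbf{Step 3: bias-free neurons}.
Let $\psi(s)=\E|Z+s|$ for a standard normal $Z$. This function is even, and $\psi''(s)=\sqrt{2/\pi}\,e^{-s^2/2}$. We claim that some finite sum $\rho(s)=\sum_h\beta_h\psi(c_hs)$ satisfies
\begin{equation}\label{eq:rho}
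|\sigma(s)-\rho(s)|\le\frac{s^2}{8\kappa}\qquad\text{for all }s\in\R .
\end{equation}
Multiply $\sigma$ by a smooth even cutoff with values in $[0,1]$ that equals $1$ on a large interval. This gives a compactly supported $\chi$ with $|\sigma-\chi|\le s^2/(16\kappa)$. By the Stone--Weierstrass theorem, the functions $e^{-c^2s^2/2}$ with $c>0$ span a dense subspace of the even continuous functions vanishing at infinity. We can therefore arrange $\sup|\rho''-\chi''|\le1/(8\kappa)$. Adding a term with $c_h=0$ gives $\rho(0)=0=\chi(0)$. Both first derivatives vanish at $0$ by evenness. Integrating twice proves \eqref{eq:rho}.

Let $G$ be an independent standard Gaussian vector, and define
\[
H(x)=\frac1t\sum_{y=\pm1}y\sum_h\beta_h\,\E|\ip{G+c_h\zeta_y}x|=\frac{\norm x}t\sum_{y=\pm1}y\,\E\,\rho(\ip{\zeta_y}u).
\]
By \eqref{eq:rho}, replacing $\sigma$ by $\rho$ in \eqref{eq:poisson} adds at most $1/8$ to the error for each class. With \eqref{eq:add}, we obtain $y_pH(x)\ge\norm x/2\ge(1-\eps_1)/2>1/8$.

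\textbf{Step 4: finite width}.
We sample the neurons, as in~\cite{barron}. Since $|s|=\phi(s)+\phi(-s)$, the function $H$ is a fixed finite linear combination of terms $\E\phi(\ip rx)$, each with $\E\norm r^2\le C_1N$. Replace each expectation by an average over $m$ independent copies of $r$. Symmetrization and the contraction principle~\cite[Theorem 4.12]{lt} give
\[
\E\sup_{\norm x\le2}\Big|\frac1m\sum_{n=1}^m\phi(\ip{r_n}x)-\E\phi(\ip rx)\Big|\le8\sqrt{C_1N/m}.
\]
Take $m=C_2N$ for a large integer $C_2$. By Markov's inequality, some realization has total error at most $1/16$ and $\sum_n|a_n|\norm{r_n}\le C_3\sqrt N$. Multiplying it by $16$ gives $F$.
\end{proof}

\section{Proofs of Theorem~\ref{thm:law} and Corollary~\ref{cor:roar}}

We first record how to write a shallow function as a deep network. Let $F=\sum_na_n\phi(\ip{r_n}\cdot)$, and put $c=\sum_n|a_n|\norm{r_n}$. Rescale the neurons so that $|a_n|=\norm{r_n}$, and let $W_1$ have rows $r_n$. If $L=2$, take $W_2=a^\top$. If $L\ge3$, let $W_2$ have rows $\pm a^\top$, let $W_L=(1,-1)$, and let the layers in between be $2\times2$ identity matrices. After dividing one layer by $\alpha=\sqrt d$, this network computes $F$, with
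\begin{equation}\label{eq:embed}
\prod_l\norm{W_l}_F\le2^{(L-1)/2}c/\sqrt d .
\end{equation}
Rescaling the layers makes their norms equal without changing the function or this product.

\begin{proof}[Proof of Theorem~\ref{thm:law}]
\textbf{Part (i)}.
Here $\alpha^2\Sigma\preceq I$, so Theorem~\ref{thm:cap} gives $\sum_i\norm{g_i(x)}^2\le K^2$. The instance is a unit vector supported on block $j^*$. Euler's identity therefore gives $\norm{g_{j^*}(x)}\ge|f_\theta(x)|\ge1$. The rank bound follows by counting, and the bound on $\leak$ by Cauchy--Schwarz.

\textbf{A tied comparison network}.
Put
\[
s=\min\big\{d,\ \max\{1,\lfloor\eps_0^2/(2\eps^2)\rfloor\}\big\},
\]
with $s=d$ if $\eps=0$. Then $s\ge\min\{d,\eps_0^2/(4\eps^2)\}$ and $\eps\sqrt{2s-1}\le\eps_0$. Partition the blocks into $d'\le d/s$ groups, each of size between $s$ and $2s-1$. Call $\theta$ \emph{tied} if, within each group, the column blocks of $W_1$ are equal. The tied parameters form a linear subspace $\mathcal T$.

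Let $S$ be the linear map that sums the blocks in each group. It sends instances of $\D_d$ to instances of $\D_{d'}$, and $\norm S_\op\le\sqrt{2s-1}$. Take $F$ from Lemma~\ref{lem:build} for $d'$ blocks. Then $F\circ S$ has robust margin at least $1$ at budget $\eps$. Its inner weights $S^\top r_n$ are tied, and
\[
\sum_n|a_n|\norm{S^\top r_n}\le\sqrt{2s}\cdot R\sqrt{d'}\le R\sqrt{2d}.
\]
By \eqref{eq:embed}, for any $T>0$ the function $T\cdot F\circ S$ is computed by some $\theta\in\mathcal T$ with $\norm{W_l}_F^2\le2(TR)^{2/L}$ for every $l$. Hence
\[
\min_{\mathcal T}J\le\ell(T)+\lambda L(TR)^{2/L}.
\]
Choose $T$ with $\ell(T)\le\tau\ell(1)/2$, and set $\lambda_0=\tau\ell(1)/(2L(TR)^{2/L})$. Then $\min_{\mathcal T}J\le\tau\ell(1)$. By Markov's inequality, every $\theta$ with $J(\theta)\le\tau\ell(1)$ is accurate. This proves part (ii).

\textbf{Part (iii)}.
Let $\theta$ minimize $J$ on $\mathcal T$. It exists by coercivity, and it is accurate. We show that it is stationary in the full space, by the symmetric criticality argument of~\cite{palais}.

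The permutations of blocks within groups act orthogonally on the parameters and preserve $J$. Their average is the orthogonal projection $\Pi$ onto $\mathcal T$. The chain rule for the inclusion of $\mathcal T$~\cite[Theorem 2.3.10]{clarke} gives $0\in\Pi\,\partial J(\theta)$. The set $\partial J(\theta)$ is convex and invariant under these permutations, so it contains $\Pi\,\partial J(\theta)$. Thus $0\in\partial J(\theta)$.

Block $i$ of $g(x)$ is the transpose of column block $i$ of $W_1$, applied to a vector that does not depend on $i$. So $g_i(x)$ is constant on each group, and $\rank(x)\ge s$. If $\eps\le\eps_0/\sqrt{2d}$, then $s=d$ and there is only one group.

Finally, let $\eps=0$. For any parameters $\theta'$, let $\theta'^{(j)}\in\mathcal T$ be obtained by copying column block $j$ of $W_1$ to all blocks. Both the loss and the penalty satisfy an averaging identity, so
\[
J(\theta')=\frac1d\sum_{j=1}^dJ(\theta'^{(j)})\ge\min_{\mathcal T}J .
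\]
Hence $\theta$ is a global minimizer.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:roar}]
On the event $M_\theta(x,y)\ge1$, we have $\rank(x)\le K^2\le\min\{k,d-k\}$. The signal block is then among the first $k$ blocks and not among the last $k$. On this event the first masked input equals $x$, which $f_\theta$ classifies correctly. The second masked input is $0$, on which any classifier outputs a fixed label. The two best accuracies are therefore at least $1-\tau$ and at most $1/2+\tau$.

For the tied global minimizer at $\eps=0$, both masks are fixed sets of $k$ blocks. The two masked distributions differ by a permutation of blocks, so the best accuracies are equal.
\end{proof}

\section{Proofs of Theorems~\ref{thm:deep} and~\ref{thm:shallow}}

In both settings, Euler's identity shows that a maximizer satisfies
\begin{equation}\label{eq:signal}
\norm{g_{j^*}(x)}\ge yf(x)\ge\gamma\qquad\text{on every instance.}
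\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:deep}]
The lower bound on $\gamma$ follows from Lemma~\ref{lem:build} and \eqref{eq:embed}. Let $\theta$ be a maximizer, so that $\Lambda(\theta)\le B(\theta)\le\sqrt d$.

Suppose that $\eps>0$, and fix an instance $x$. Choose $v$ with $\norm{v_i}=1/\sqrt d$ and $\ip{v_i}{g_i(x)}=\norm{g_i(x)}/\sqrt d$ for every block $i$. Then $\norm v=1$, and $\ip v{x'}^2\le1/d$ for \emph{every} instance $x'$.

Replace $W_1$ by $W_1A_t$. Lemma~\ref{lem:shrink} bounds the new robust margin from below. Homogeneity and the definition of $\gamma$ bound it from above. Together they give
\[
\gamma-\frac{t}{2(2-t)\eps\sqrt d}\le\gamma\norm{W_1A_t}_F\le\gamma\big(1-(2t-t^2)\norm{W_1v}^2\big)^{1/2}.
\]
Comparing first-order terms as $t\downarrow0$ yields $\norm{W_1v}^2\le1/(4\gamma\eps\sqrt d)$. By \eqref{eq:grad},
\[
\frac1d\sum_i\norm{g_i(x)}=\frac{\ip{g(x)}v}{\sqrt d}\le\norm{W_1v}\le(4\gamma\eps\sqrt d)^{-1/2}.
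\]
Dividing by \eqref{eq:signal} proves the bound.

If $\eps=0$, copy the column block of $W_1$ with the smallest Frobenius norm to all blocks. This neither increases the norm nor decreases the margin. The resulting maximizer has the same nonzero gradient on every block.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}(i)]
Lemma~\ref{lem:build} gives $\gamma\ge1/R$. Let $\nu$ be a maximizer. Let $\omega^2$ be the top eigenvalue of $\int rr^\top d|\nu|$, with unit eigenvector $v$. By Cauchy--Schwarz, $\sqrt d\,\omega$ bounds both the Lipschitz constant of $f_\nu$ and $\sup_x\norm{g(x)}$.

Let $\tilde f(x)$ be the average of $f_\nu(A_t\pi x)$ over all block permutations $\pi$. It is represented by a measure of total variation at most
\[
\int\norm{A_tr}\,d|\nu|\le\big(1-(2t-t^2)\omega^2\big)^{1/2}.
\]
For an instance $x$, each $\pi x$ is an instance with the same label, and the average of $\ip v{\pi x}^2$ is at most $1/d$. Lemma~\ref{lem:shrink} and the definition of $\gamma$, applied to $\tilde f$, give
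\[
\gamma-\frac{t\sqrt d\,\omega}{2(2-t)\eps d}\le\gamma\big(1-(2t-t^2)\omega^2\big)^{1/2}.
\]
Letting $t\downarrow0$, we obtain $\sqrt d\,\omega\le1/(4\gamma\eps)$. Therefore
\begin{equation}\label{eq:lip}
\sup_x\norm{g(x)}\le\frac1{4\gamma\eps}.
\end{equation}
With \eqref{eq:signal}, this gives both bounds. If $\nu$ is permutation invariant, the $d-1$ blocks $g_i(x)$ with $i\ne j^*$ are equal. Each then has norm at most $1/(4\gamma\eps\sqrt{d-1})$, which is less than $\gamma$ under the stated condition.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}(ii)]
Let $v=(w,\dots,w)/\sqrt d$. Every perturbed instance satisfies
\begin{equation}\label{eq:lin}
y\ip v{x+\delta}\ge\frac\beta{2\sqrt d}.
\end{equation}
The measure with masses $\pm1/2$ at $\pm v$ shows that $\gamma\ge\beta/4$.

\textbf{A symmetric dual solution}.
For a probability measure $P$ on the compact set of triples $(x,y,\delta)$, where $(x,y)$ is an instance and $\norm\delta\le\eps$, put
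\[
c(r)=\sqrt d\,\E_P\big[y\,\phi(\ip r{x+\delta})\big].
\]
The minimax theorem gives $\gamma=\min_P\max_{\norm r=1}|c(r)|$. The inner maximum is convex in $P$ and invariant under block permutations. We may thus fix a permutation-invariant minimizer $P$. For unit $r$ it satisfies $\E_P\ip rx^2\le1/d$. Since $\beta\le1$, it follows that $(\E_P\ip r{x+\delta}^2)^{1/2}\le3/(2\sqrt d)$.

Let $\nu$ be any maximizer, and write $d\nu=s(r)\,d|\nu|$ with $s(r)=\pm1$. We have $\gamma\le\int c\,d\nu\le\gamma$. Hence $s(r)c(r)=\gamma$ for $|\nu|$-almost every $r$.

\textbf{Every neuron correlates with $v$}.
Fix such an $r$, write $s=s(r)$, and put $p=P(y=s,\ \ip r{x+\delta}>0)$. Cauchy--Schwarz gives $\gamma\le\frac32\sqrt p$.

Now move $r$ to $r+tsv$ with $t>0$. By \eqref{eq:lin}, the pre-activation rises by at least $t\beta/(2\sqrt d)$ when $y=s$, and falls when $y=-s$. Therefore
\[
\gamma+\tfrac12t\beta p\le s\,c(r+tsv)\le\gamma\norm{r+tsv}.
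\]
Letting $t\downarrow0$ gives
\[
s\ip rv\ge\frac{\beta p}{2\gamma}\ge\frac{2\beta\gamma}9\ge\frac{\beta^2}{18}.
\]

\textbf{Leakage}.
For an instance $x$, let $m=\int\phi'(\ip rx)\,d|\nu|$. The last inequality implies
\[
\frac1d\sum_i\norm{g_i(x)}\ge\frac{\ip{g(x)}v}{\sqrt d}\ge\frac{\beta^2m}{18}.
\]
Put $h_j=d\int\norm{r_j}^2d|\nu|$, where $r_j$ is block $j$ of $r$. The average of the $h_j$ is at most $1$. Cauchy--Schwarz gives $\norm{g_{j^*}(x)}^2\le mh_{j^*}$. By \eqref{eq:signal}, $m\ge\gamma\norm{g_{j^*}(x)}/h_{j^*}$. Hence
\[
\leak(x)\ge\frac{\beta^2\gamma}{18h_{j^*}}\ge\frac{\beta^3}{72h_{j^*}}.
\]
Since $j^*$ is uniform, Jensen's inequality completes the proof.
\end{proof}

\section{Hidden units with biases}\label{app:bias}

The synthetic data of~\cite{shah}, without noise, have objects $\pm u^*$. These classes are not separated in our sense, and the network in that paper has biases. To cover this case, let
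\[
f_\nu(x)=\sqrt d\int\phi(\ip rx+b)\,d\nu(r,b),
\]
where $\nu$ has total variation at most $1$ on the unit sphere of pairs $(r,b)$. Define $g$ and $\gamma$ as before.

\begin{proposition}\label{prop:bias}
Suppose that $\ip z{z'}\le\mu$ for all oppositely labeled objects, where $\mu\in[0,1)$. Let $0<\eps\le\eps_0<(1-\mu)/2$ and $d\ge2$. Then $\gamma$ is bounded below by a positive constant depending only on $Q,\mu,\eps_0$, and every maximizer satisfies \eqref{eq:lip}. For a permutation-invariant maximizer and any instance $x$,
\[
\max_{i\ne j^*}\ \sup_{0\le s\le1}\norm{g_i(sx)}\le\frac1{4\gamma\eps\sqrt{d-1}},\qquad
\int_0^1\norm{g_{j^*}(sx)}\,ds\ge|f_\nu(x)-f_\nu(0)| .
\]
If $Q$ is invariant under $(z,y)\mapsto(-z,-y)$, some such maximizer has $|f_\nu(x)-f_\nu(0)|\ge\gamma$ on every instance.
\end{proposition}

For that maximizer the leaked gradient vanishes as $\eps\sqrt d\to\infty$, while the gradient on the signal block stays bounded below on average along the segment from the blank image. We do not claim a lower bound at the instance itself. The dataset of~\cite{shah} also has blocks that never hold the signal. Without noise, every maximizer gives them zero weight, since projecting them out reduces the norm and does not reduce the robust margin.

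\begin{proof}
To bound $\gamma$, choose $\eps_1\in(\eps_0,(1-\mu)/2)$ and repeat Appendix~\ref{app:build} with $u=x$. Since $\norm u\le2$, replace $\kappa$ by $4\kappa$ in the estimates.

In Step 1, take $c_+=1-\eps_1$ and $c_-=\mu+\eps_1$. Then $s_p\ge c_+$, and $s_q\le c_-$ whenever $y_q\ne y_p$. Choose a smooth $2\pi$-periodic $\sigma\ge0$ that vanishes on $[-2,c_-]$ and is at least $1$ on $[c_+,2]$. Step 2 did not use evenness, so it is unchanged.

In Step 3, let $\rho$ interpolate $\sigma$ linearly on a fine grid in a large interval, and be constant on each side of that interval. Since $\sigma$ is bounded and vanishes near $0$, this achieves \eqref{eq:rho}. The function $\rho$ is a finite combination of a constant and shifted ReLUs. Thus $t^{-1}\sum_yy\,\E\rho(\ip{\zeta_y}x)$ has robust margin at least $1/2$, and is a mixture of neurons with total variation $O(\sqrt d)$. This gives the lower bound on $\gamma$.

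The proof of \eqref{eq:lip} applies with the map $(r,b)\mapsto(A_tr,b)$. The first displayed bound follows by symmetry. The second follows from $f_\nu(x)-f_\nu(0)=\int_0^1\ip{g(sx)}x\,ds$. Under the last hypothesis, $(f_\nu(x)-f_\nu(-x))/2$ is again a permutation-invariant maximizer, and it vanishes at $0$.
\end{proof}

\end{document}
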